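\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{A Short Proof of the Core Characterization\\ of Information Clubs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{pinA} studies agents who form costly links, exchange one round of simultaneous
messages about Gaussian signals, and face quadratic losses from inaccuracy and
miscoordination. His main theorem says that every core outcome consists of truthful
cliques, selected recursively in order of signal precision. This paper gives a short,
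self-contained proof, with truthfulness understood up to relabeling of messages. One
chain of inequalities, applied to the best-off agent of a component, yields both the
structure and the stability of core outcomes. There is no induction on the cliques, and
the common linking cost may be any function of degree. When blocking coalitions may
include indifferent members, as in the original statement, a recursive profile is in the
core exactly when it meets a condition on ties, and the core can be empty. When all
members must gain, as in Pin's December 2026 revision, one more lemma shows that the
unblocked outcomes are exactly the recursive profiles, without the revision's assumption
of strictly increasing costs.
\end{abstract}

\section{Introduction}
\label{sec:intro}

What forces a stable communication network to split into closed groups? \citet{pinA}
poses this question for agents who hold Gaussian signals about a common state. They pay
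for links, send simultaneous private messages along them, and then try to act close to
the state and close to their neighbors. His main result, Proposition 4, states that only
truthful assortative cliques can be in the core. The most precise agents form the clique
that is best for them, the most precise of the others do the same, and so on.

The original proof follows this recursion. After a separate calculation of reporting
incentives, it argues by induction that a core outcome contains each successive clique.
It then treats stability by a second argument, which ranks the deviators by precision
and examines the case of indifference.

The first contribution of this paper is a proof that replaces both arguments by one
line. Let \(v(D)\) be the payoff of each member of a truthful clique \(D\). As Pin
observes, the payoff \(u_i\) of agent \(i\) is at most \(v(\bar N_i)\), where
\(\bar N_i\) consists of \(i\) and her neighbors. If \(i\) is best off in her component,
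then
\[
u_j\le u_i\le v(\bar N_i)\qquad\text{for every }j\in\bar N_i .
\]
Her own neighborhood therefore blocks unless all these inequalities are equalities.
Equality spreads through the component and makes it a truthful clique. The same line,
with \(i\)'s payoff after a deviation inserted before \(v\), shows that an outcome
blocked by no clique is not blocked at all. The proof does not rank agents by precision,
solve for equilibrium actions, or use any property of the cost function. The recursion
appears only at the end, when the components are listed by value.

The second contribution is to settle the role of ties. In \citet{pinA}, a coalition
blocks if no member loses and some member gains. The proof there also asserts the
converse of the proposition, that every recursive profile is in the core. With ties this
is false, and the core can be empty. We prove the proposition for all parameters and give
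the exact condition for its converse. The revision \citep[Proposition 5]{pinB} instead
requires every member of a blocking coalition to gain, and obtains both directions for
strictly increasing costs and coalitions that may keep their outside links. We prove
this version too, from the same best-off agent and one lemma on equilibrium actions.
Neither of those two assumptions is needed. In both versions, the only blocking move we
use is to leave and form a truthful clique.

The paper builds first on Pin's two versions. The model, the characterization, and the
payoff bound are his. The revision also contains the definition of truthfulness used
here, the short reason why cliques are truthful, the remark that two neighbors can both
attain their bounds only if they have the same signals, and the sufficiency argument in
our Proposition~\ref{prop:strict}.\footnote{Our account of the revision rests on its
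main text through Section 3.4, which outlines its proof of the core characterization. We
have not examined its appendix. The step-by-step comparison above concerns the original
proof.} Its analysis of fully revealing equilibria uses the fact that an agent who does
not hear a signal responds too weakly to it. Our Lemma~\ref{lem:closed} carries that idea
to equilibria with arbitrary messages, using a norm estimate like the contraction
estimate in \citet[Lemma 2]{pinA}. Every fact taken from these papers is proved again
below.

Second, the paper draws on coalition formation. Repeatedly removing a best coalition
under a common ranking goes back to \citet{fs}, and \citet{bks} extend the method through
their top-coalition property. \citet{ck} show that ties can make a stable partition
Pareto dominated, and they break ties toward larger coalitions, a rule that reappears in
Section~\ref{sec:ties}. In those games an outcome is a partition by assumption, whereas
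here the partition must be derived from an arbitrary network. Our restriction on new
links is that of \citet{jn}. Ordered cliques also arise in the trading model of
\citet{apv}.

Section~\ref{sec:model} describes the game. Section~\ref{sec:truthful} records three
elementary facts about continuation play. Section~\ref{sec:formation} characterizes the
core and discusses ties and strict blocking. Section~\ref{sec:conclusion} offers closing
remarks, and all proofs are in Appendix~\ref{app:proofs}.

\section{Model}
\label{sec:model}

The agents are \(N=\{1,\dots,n\}\), and the state is
\(\theta\sim\mathcal N(0,\sigma_\theta^{-1})\), with \(\sigma_\theta>0\). In an undirected
network \(g\), agent \(i\) has neighbors \(N_i\), degree \(d_i=|N_i|\), and closed
neighborhood \(\bar N_i=N_i\cup\{i\}\). She pays \(c(d_i)\) for her links, where \(c\) is
any real function with \(c(0)=0\). Strategies are pure and measurable. Play has five
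stages.

\begin{enumerate}
\item \textbf{Network formation.} A network \(g\) is formed.
\item \textbf{Information.} Agent \(i\) sees \(x_i=\theta+\eta_i\), where
\(\eta_i\sim\mathcal N(0,\tau_i^{-1})\). The precisions \(\tau_i>0\) are commonly known,
and \(\theta,\eta_1,\dots,\eta_n\) are independent.
\item \textbf{Communication.} Simultaneously, each \(i\) sends a private real message
\(m_{ij}(x_i)\) to each \(j\in N_i\).
\item \textbf{Actions.} Each \(i\) chooses \(a_i\in\mathbb R\) as a function of her
information \(I_i\), which consists of her signal and the messages she sent and received.
\item \textbf{Payoffs.} For a fixed \(\gamma>0\), agent \(i\) receives
\[
U_i=-(a_i-\theta)^2-\frac{\gamma}{d_i}\sum_{j\in N_i}(a_i-a_j)^2-c(d_i),
\]
where the middle term is zero if \(d_i=0\). We write \(u_i=\E U_i\), allowing the value
\(-\infty\).
\end{enumerate}

An \emph{outcome} is a network together with a Perfect Bayesian equilibrium of the
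remaining stages. All results hold equally for Bayesian Nash equilibrium.

A \emph{deviation} by a nonempty coalition \(B\) leads to a network \(g'\) and a strategy
profile on it. We use only two properties of the set of feasible deviations.
\begin{itemize}
\item[(D1)] Every link in \(g'\setminus g\) has both ends in \(B\).
\item[(D2)] The coalition can \emph{secede}: its members cut their outside links, form a
clique, and play the truthful equilibrium of Lemma~\ref{lem:clique} below.
\end{itemize}
Both properties hold in \citet{pinA} and in \citet{pinB}. It does not matter whether
deviators may keep outside links, whether their play must be an equilibrium, or how
outsiders react.

\begin{definition}[Core and weak core]
A coalition blocks an outcome if it has a feasible deviation that lowers the expected
payoff of none of its members and raises that of at least one. It strictly blocks if the
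deviation raises the expected payoff of every member. The core is the set of outcomes
that are not blocked. The weak core is the set of outcomes that are not strictly blocked.
\end{definition}

The core is the notion in \citet{pinA}. The weak core is what \citet{pinB} calls the
core.

\section{Continuation Payoffs and Truthful Communication}
\label{sec:truthful}

For a nonempty \(C\subseteq N\), write \(x_C=(x_\ell)_{\ell\in C}\) and
\[
S_C=\sum_{\ell\in C}\tau_\ell,\qquad
\mu_C=\frac{\sum_{\ell\in C}\tau_\ell x_\ell}{\sigma_\theta+S_C},\qquad
v(C)=-\frac1{\sigma_\theta+S_C}-c(|C|-1).
\]
We call \(v(C)\) the \emph{value} of \(C\). Given \(x_C\), the state is normal with mean
\(\mu_C\) and precision \(\sigma_\theta+S_C\). Hence any action \(a\) that is a function
of \(x_C\) satisfies
\begin{equation}
\label{eq:square}
\E[(a-\theta)^2\mid x_C]=(a-\mu_C)^2+\frac1{\sigma_\theta+S_C}.
\end{equation}
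Equalities between random variables are understood almost surely.

\subsection{The payoff bound}

The first two lemmas apply to every network and every strategy profile.

\begin{lemma}[Payoff bound]
\label{lem:bound}
For every agent \(i\), we have \(u_i\le v(\bar N_i)\). Equality holds if and only if
every member of \(\bar N_i\) plays \(\mu_{\bar N_i}\).
\end{lemma}

Say that the message \(m_{ij}\) \emph{reveals} \(x_i\) if \(x_i=r(m_{ij}(x_i))\) for some
measurable function \(r\).

\begin{lemma}[Revelation]
\label{lem:reveal}
If \(a_j=\mu_C\) and \(i\in C\setminus\{j\}\), then \(i\) and \(j\) are linked and
\(m_{ij}\) reveals \(x_i\).
\end{lemma}

\subsection{Truthful communication in cliques}

\begin{definition}[Truthful clique profile]
A club is a component \(C\) of the network that is a clique, in which every message
reveals its sender's signal and every member plays \(\mu_C\). A truthful clique profile
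is an outcome in which every component is a club.
\end{definition}

Each member of a club \(C\) earns \(v(C)\). Stability cannot force the literal reports
\(m_{ij}=x_i\), since sending \(-x_i\) and decoding it gives the same actions.
Truthfulness must therefore be read as revelation, as it is in \citet{pinB}.

\begin{lemma}[Truthful equilibrium]
\label{lem:clique}
A clique component \(C\) has a Perfect Bayesian equilibrium in which every member reports
her signal and plays \(\mu_C\). Hence every partition of \(N\) supports a truthful clique
profile.
\end{lemma}

\section{Assortative Clubs and the Core}
\label{sec:formation}

For an ordered partition \((C_1,\dots,C_K)\) of \(N\), let
\(R_k=C_k\cup\dots\cup C_K\) be the set of agents who remain at step \(k\).

\begin{definition}[Recursive partition]
An ordered partition is recursive if \(v(D)\le v(C_k)\) for every \(k\) and every
nonempty \(D\subseteq R_k\). It is tie-proof if, in addition, whenever equality holds,
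every member of \(D\) belongs to a block of value \(v(C_k)\).
\end{definition}

Among sets of a given size, \(v\) is strictly increasing in total precision. The
maximizers of \(v\) in \(R_k\) are thus the sets of \(q\) most precise remaining agents,
for the sizes \(q\) that give the highest value. Recursive partitions are therefore
assortative, and they are exactly the outputs of Pin's procedure, up to permutations of
equally precise agents.

\begin{proposition}[Core characterization]
\label{prop:core}
Every core outcome is a truthful clique profile on a recursive partition. Conversely,
such a profile is in the core if and only if the partition is tie-proof.
\end{proposition}

The first sentence is Proposition 4 of \citet{pinA}. To see why it holds, consider the
best-off agent in a component. Her neighborhood could secede and give each of its members
at least what she now earns. So in the core she attains her bound, and her neighbors earn
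as much as she does. They are then best off too, and the same applies to them. When all
agents attain their bounds, the whole component takes one action. That action depends on
every member's signal, so every member must hear from every other.

\subsection{Ties}
\label{sec:ties}

A recursive partition is tie-proof whenever the maximizing set is unique at each step.
In that case the core is exactly the set of truthful clique profiles on this partition.

If all precisions are distinct, the maximizers at step \(k\) are nested and all contain
the most precise remaining agent. Later blocks omit her and so have lower value. The
partition is then tie-proof exactly when each \(C_k\) is the largest maximizer. Thus, with
distinct precisions, the core is nonempty and has a unique network.

The condition cannot be dropped, even under the original assumptions on costs. Let
\[
n=3,\qquad \sigma_\theta=\tau_1=\tau_2=\tau_3=1,\qquad c(d)=d/8 .
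\]
Sets of sizes one, two, and three have values \(-1/2\), \(-11/24\), and \(-1/2\). Every
recursive partition consists of a pair and a singleton. The singleton can secede with a
member of the pair, who is indifferent, and thereby gain \(1/24\). Every recursive
profile is blocked, and by Proposition~\ref{prop:core} the core is empty.

\subsection{Strict blocking}
\label{sec:strict}

In the weak core, the best-off agent in a component must still attain her bound. The
threat of secession no longer shows directly that her neighbors attain theirs, since she
would gain nothing by leaving with them. Equilibrium play supplies this step instead.

\begin{lemma}[One agent at her bound]
\label{lem:closed}
Consider an outcome in which all actions have finite second moments. If
\(u_i=v(\bar N_i)\) for some agent \(i\), then \(\bar N_i\) is a club.
\end{lemma}

An agent outside \(\bar N_i\) does not hear \(x_i\) and responds too weakly to it. A link
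to her would pull a member of \(\bar N_i\) away from the common posterior mean.

\begin{proposition}[Weak core characterization]
\label{prop:strict}
The weak core is exactly the set of truthful clique profiles on recursive partitions. In
particular, it is nonempty.
\end{proposition}

This is the characterization in \citet{pinB}, here for every cost function and every set
of deviations satisfying (D1) and (D2).

\section{Conclusion}
\label{sec:conclusion}

The core characterization rests on one feature of the model: the bound on an agent's
payoff is a payoff that her neighborhood can secure for all its members by seceding. The
best-off agent in a component must therefore attain her bound. Truthfulness and
exclusivity follow from the equality case, and sorting follows by listing the clubs in
order of value.

The argument depends on a single round of messages, which keeps each agent's information
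within her neighborhood. It also depends on a common cost function, which gives all
members of a club the same payoff. It does not cover relayed messages or agent-specific
costs.

\newpage
\appendix

\begin{center}
{\LARGE\textbf{Appendix}}
\end{center}

\section{Proofs}
\label{app:proofs}

\subsection*{Proof of Lemma~\ref{lem:bound}}

\begin{proof}
Each message depends only on its sender's signal, so \(a_i\) is a function of
\(x_{\bar N_i}\). By \eqref{eq:square},
\[
v(\bar N_i)-u_i=\E[(a_i-\mu_{\bar N_i})^2]
+\frac{\gamma}{d_i}\sum_{j\in N_i}\E[(a_i-a_j)^2].
\]
Both claims follow, since every term on the right is nonnegative.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:reveal}}

\begin{proof}
The signals have an everywhere positive joint density. By Fubini's theorem, we can fix
all signals other than \(x_i\) so that \(a_j=\mu_C\) for Lebesgue-almost every \(x_i\).
The right side is then affine in \(x_i\), with positive slope. The left side would be
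constant if \(i\) and \(j\) were not linked. So they are linked, and the left side is a
measurable function of \(m_{ij}(x_i)\). Solving for \(x_i\) gives the function \(r\).
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:clique}}

\begin{proof}
Each member reports her signal, believes all reports, and plays the resulting posterior
mean. If she has herself misreported, she instead minimizes her conditional quadratic
loss, given the others' strategies. These beliefs follow Bayes' rule, and play after a
misreport is optimal by construction. Whatever a member sends, she learns exactly
\(x_C\). Conditional on \(x_C\), no messages and action give her more than \(v(C)\), by
\eqref{eq:square}, and the prescribed ones give her exactly \(v(C)\). So no deviation is
profitable.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:core}}

\begin{proof}
A seceding coalition \(D\) gives each member \(v(D)\). So no secession blocks an outcome
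with payoffs \(u\) if and only if, for every nonempty \(D\subseteq N\),
\begin{equation}
\label{eq:star}
u_j\le v(D)\ \text{ for all }j\in D
\quad\Longrightarrow\quad
u_j=v(D)\ \text{ for all }j\in D.
\end{equation}
By (D2), every core outcome satisfies \eqref{eq:star}. We show that an outcome satisfying
\eqref{eq:star} is a truthful clique profile and is in the core. We then identify the
truthful clique profiles that satisfy \eqref{eq:star}.

Assume \eqref{eq:star}. Take any network \(g'\) and any strategies on it, with closed
neighborhoods \(\bar N'_i\) and payoffs \(u'_i\). If agent \(i\) maximizes \(u\) on her
component of \(g'\), and \(u_i\le u'_i\), then Lemma~\ref{lem:bound} gives
\begin{equation}
\label{eq:chain}
u_j\le u_i\le u'_i\le v(\bar N'_i)\qquad\text{for all }j\in\bar N'_i .
\end{equation}
By \eqref{eq:star} with \(D=\bar N'_i\), all these inequalities are equalities.

\emph{Structure.} Apply \eqref{eq:chain} to the outcome itself, so that \(u'=u\). An
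agent who maximizes \(u\) on a component \(C\) attains her bound, and her neighbors are
maximizers too. Since \(C\) is connected, all its members attain their bounds. By
Lemma~\ref{lem:bound}, they all take the same action, and this action equals
\(\mu_{\bar N_i}\) for each \(i\in C\). By Lemma~\ref{lem:reveal}, each \(i\in C\) is
linked to every other member and reveals her signal to each of them. Hence
\(\bar N_i=C\), and \(C\) is a club.

\emph{Stability.} Take a deviation by \(B\) with \(u'_i\ge u_i\) for all \(i\in B\). Let
\(i\) maximize \(u\) on a component of \(g'\). If \(i\in B\), then equality in
\eqref{eq:chain} shows that \(u'_i=u_i\) and that her neighbors in \(g'\) are maximizers
too. If \(i\notin B\), then by (D1) these neighbors belong to her original club, so again
they are maximizers. By connectedness, every agent in the component is a maximizer. Hence
\(u'_i=u_i\) for all \(i\in B\), and \(B\) does not block.

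\emph{Sorting.} Take a truthful clique profile and list its clubs in nonincreasing order
of value, as any recursive ordering does. Suppose \eqref{eq:star} holds, and let a
nonempty \(D\subseteq R_k\) have \(v(D)\ge v(C_k)\). Then \(u_j\le v(C_k)\le v(D)\) for
all \(j\in D\), and \eqref{eq:star} makes these equalities. So the partition is recursive
and tie-proof. Conversely, suppose it is recursive and tie-proof, and let
\(u_j\le v(D)\) for all \(j\in D\). If \(C_k\) is the first club that meets \(D\), then
\(D\subseteq R_k\) and \(v(C_k)\le v(D)\). Hence \(v(D)=v(C_k)\), and every member of
\(D\) earns this value. This is \eqref{eq:star}.
\end{proof}

The proof of the main theorem is now complete. The two remaining proofs concern strict
blocking only.

\subsection*{Proof of Lemma~\ref{lem:closed}}

\begin{proof}
Let \(C=\bar N_i\). By Lemmas~\ref{lem:bound} and~\ref{lem:reveal}, the members of \(C\)
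play \(\mu_C\), are linked to one another, and reveal their signals to one another. It
remains to show that no link leaves \(C\). This is clear if \(i\) is isolated. Otherwise,
restrict attention to her component, where each agent \(j\) has the first-order condition
\begin{equation}
\label{eq:foc}
(1+\gamma)a_j=\E[\theta\mid I_j]+\frac{\gamma}{d_j}\sum_{k\in N_j}\E[a_k\mid I_j].
\end{equation}
Let \(M=\max_k\|a_k\|\), in the \(L^2\) norm. Conditioning does not increase this norm,
and it strictly reduces that of \(\theta\), because no agent knows the state. For an
agent attaining \(M\), \eqref{eq:foc} gives \((1+\gamma)M<\|\theta\|+\gamma M\). Thus
\(M<\|\theta\|\).

Put \(f_k=\E[(\theta-a_k)x_i]\). If \(k\in C\), then \(a_k=\E[\theta\mid x_C]\), so
\(f_k=0\). If \(k\notin C\), then \(k\) is not linked to \(i\), so \(\eta_i\) is
independent of \((\theta,a_k)\). By the Cauchy--Schwarz inequality,
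\[
f_k=\E[(\theta-a_k)\theta]\ge\|\theta\|\,(\|\theta\|-M)>0 .
\]
Each \(j\in C\) knows \(x_i\). Multiplying \eqref{eq:foc} by \(x_i\) and taking
expectations therefore gives
\[
\frac{\gamma}{d_j}\sum_{k\in N_j}f_k=(1+\gamma)f_j=0 .
\]
Hence \(j\) has no neighbor outside \(C\).
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:strict}}

\begin{proof}
Take an outcome in the weak core. Each agent can secede alone, so payoffs are finite and
actions have finite second moments. If \(i\) is best off in her component, then
\(u_i=v(\bar N_i)\), since otherwise \(\bar N_i\) would strictly block by seceding. By
Lemma~\ref{lem:closed}, every component is a club. List the clubs in nonincreasing order
of value. A set \(D\subseteq R_k\) with \(v(D)>v(C_k)\) would strictly block by seceding,
so the partition is recursive.

Conversely, take a truthful clique profile on a recursive partition and a deviation by
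\(B\). Let \(C_k\) be the first club that meets \(B\), and let \(i\in B\cap C_k\). By
(D1), \(\bar N'_i\subseteq B\cup C_k\subseteq R_k\). Hence
\[
u'_i\le v(\bar N'_i)\le v(C_k)=u_i,
\]
and \(B\) does not strictly block. Finally, a recursive partition exists because \(N\) is
finite, and it supports a truthful clique profile by Lemma~\ref{lem:clique}.
\end{proof}

\end{document}
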